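# Cube Root Asymptotics for Penalized Likelihood-type Estimators in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study global minimizers of an average loss plus a Sobolev penalty of order $m$ on a bounded domain in $\mathbb R^d$. The loss may be nonconvex and discontinuous, so there need be no score equation to linearize. We assume that the expected loss grows like $|t|^\kappa$ near its minimum and that increments of the loss have variance of order at most $|t|^\beta$, where $d/m<\beta\le\kappa\le2$. Under identifiability and moment conditions and a quasi-uniform design, we prove a local exponential inequality which gives pointwise and uniform rates.

The main theorem treats a scalar parameter with $\kappa=2$, $\beta<2$ and locally fractional Brownian increments. This includes modal regression and classification by zero-one loss when $m>d$. Suppose that a bandwidth holds many more than $\log n$ observations and that the bias is at most of the order of the random error. Then, in every dimension, the integrated squared error is asymptotically the squared bias of a linear smoothing spline plus an explicit term containing one universal constant. For $d\le2$ the distribution of the standardized error across the domain converges to a universal law, which is not normal. For $d=1$ the error near each fixed interior point converges, as a process, to the unique ground state of a random variational problem.

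*AMS subject classifications.* Primary 62G08; secondary 62G20, 60F17, 82B44.

*Key words and phrases.* Smoothing spline, cube root asymptotics, nonregular likelihood, ground state, rates of convergence.

## 1. Introduction

### 1.1. Motivation

Let a parameter be defined as the minimizer of an expected loss, and estimated by minimizing the average loss over a sample. In finite dimensions there are two familiar kinds of limit theory. If the loss is smooth, the estimating equation can be linearized and the error is asymptotically normal. If the loss jumps but its expectation is smooth, the error is typically of order $n^{-1/3}$, and its limit is the minimizer of a Gaussian process with quadratic drift. Chernoff [5] found this for the mode, and Kim and Pollard [14] gave the general theory.

When the parameter is a function, the minimization must be regularized. Cox and O'Sullivan [6] carried the first kind of theory over to this setting. They approximated a root of the penalized likelihood equations by a linear smoother, from which bias and variability can be read off.

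Our aim is to carry over the second kind. It is needed when a curve or surface is fitted by counting, for instance by counting misclassified points or points outside a band. Such a criterion has no useful gradient or Hessian. Nor does the problem reduce to a finite dimensional one, as it does for kernel methods, because the penalty ties the estimate at each point to all of the data.

### 1.2. The Estimators

We observe independent responses $Y_i$ with laws $P(\cdot\mid x_i)$ at points $x_1,\dots,x_n$ of $\mathcal X\subset\mathbb R^d$. The design may change with $n$ and is treated as nonrandom. The estimator $\hat\theta$ minimizes
$$l_{n\lambda}(\theta)=\frac1n\sum_{i=1}^n\rho(Y_i\mid x_i,\theta(x_i))+\lambda\int_{\mathcal X}|D^m\theta|^2,\qquad |D^m\theta|^2=\sum_{|\alpha|=m}|D^\alpha\theta|^2,$$
over $\Theta=W_2^m(\mathcal X;\mathbb R^q)$. The infimum need not be attained, and we call $\hat\theta$ an *$\varepsilon$-minimizer* if it comes within $\varepsilon$ of it. The true value $\theta_0(x)$ minimizes the expectation of $\rho(Y\mid x,t)$ over $t$.

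Two exponents describe the loss. Its expectation grows like $|t-\theta_0(x)|^\kappa$, and its increment between $t$ and $t'$ has variance of order $|t-t'|^\beta$. Regular likelihoods have $\kappa=\beta=2$. Here are some other cases.

(i) **Modal regression.** Let $Y=\theta_0(x)+\epsilon$, where $\epsilon$ has a symmetric $C^1$ density $p$ with $p'<0$ on $(0,\infty)$. Take $\rho=1\{|y-t|>w\}$ for a fixed $w>0$. Then $\kappa=2$ and $\beta=1$.

(ii) **A robust loss with a cusp.** In the same model take $\rho=\min(|y-t|,1)^\gamma$ with $0<\gamma<1/2$. Then $\kappa=2$ and $\beta=1+2\gamma$.

(iii) **Classification.** Let $Y=(S,R)$, with a marker $S$ uniform on $[0,1]$ and a label $R=\pm1$. Suppose that $\mathrm E[R\mid S=s,x]$ is $C^1$ on $[0,1]\times\bar{\mathcal X}$, has the sign of $s-\theta_0(x)$, and has positive slope at the threshold $\theta_0(x)\in[1/4,3/4]$. The maximum score loss $\rho=1\{R\ne\operatorname{sgn}(S-t)\}$ has $\kappa=2$ and $\beta=1$.

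(iv) **Nonregular likelihoods** [11]. With $S$ and $\theta_0$ as in (iii), let $R=1\{S\le\theta_0(x)\}+\epsilon$, where $\epsilon$ is an independent standard normal variable. The negative log likelihood has $\kappa=\beta=1$. In the location model with error density proportional to $\exp(-|\epsilon|^\gamma)$, $0<\gamma<1/2$, it has $\kappa=\beta=1+2\gamma$.

### 1.3. Main Asymptotic Results

All results require $d/m<\beta\le\kappa\le2$ and the conditions of Section 2.1.

The first is an exponential bound for the error on a ball whose radius is one bandwidth. If $\theta_0$ has Hölder smoothness $s\le m$, it gives the pointwise rate $n^{-s/((2\kappa-\beta)s+d)}$. The uniform rate is the same with $n/\log n$ in place of $n$. These rates are minimax in example (iv).

The main result concerns $q=1$, $\kappa=2$ and $\beta<2$, as in examples (i)–(iii), when the bias does not dominate. In [6] there is one linearization for the bias and another for the random error. Here the first survives: $\hat\theta$ is centered at a linear smoothing spline $\bar\theta_\lambda$ applied to $\theta_0$. The second is replaced by the random variational problem
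$$\text{minimize}\quad\int\big(v^2+|D^mv|^2\big)\,dz+\int\mathbb B(dz,v(z)),\tag{1.1}$$
where $\mathbb B$ is white noise in $z$ and fractional Brownian motion in its second argument.

Let $\mathcal E_0<0$ be the minimum of (1.1) per unit volume. We show that in every dimension the spatial mean square of the standardized error tends to
$$c_*=\frac{\beta-d/m}{4-\beta}\,|\mathcal E_0|.\tag{1.2}$$
For $d\le2$ we obtain the limiting distribution of the error across the domain. For $d=1$ we obtain its limit at each fixed interior point. The limit law plays the part of Chernoff's distribution for smoothing splines.

### 1.4. Some Comments

The linearization of [6] was refined by Shang and Cheng [22] for smooth concave likelihoods. Rates for convex losses are given in [13, 16]. Cattaneo, Feng and Shigida [4] treat series estimators with nonconvex but absolutely continuous losses, again through a linear representation. Empirical process methods allow discontinuous losses, but give orders of magnitude in integrated metrics [15, 24]. Seo and Otsu [21] obtain cube root limits for kernel-localized criteria, where the parameter is finite dimensional. To our knowledge, no limit law or exact error constant was known for a roughness-penalized estimator of cube root type.

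Several ideas are borrowed.

- Section 3 combines Widman's hole-filling argument [27] with a Peierls count of connected sets. Local perturbations are used to bound the uniform error of least squares estimators in [18, 20].
- The subadditivity argument for $\mathcal E_0$ is standard in stochastic homogenization [7].
- The analogue of (1.2) for $d=0$ and $\beta=1$ is a known identity for Chernoff's distribution [12].
- The proof for $d\le2$ adapts the argument of Aizenman and Wehr [2]; see also [8].
- The proof for $d=1$ uses stretches of weak noise, as in [10].
- Models related to (1.1), with $m=1$ and without the term $v^2$, are studied in [9, 17]. We use the shift identity of [9]. The case $d=m=\beta=1$, for which [17] finds logarithmic corrections, lies just outside our range.

We do not prove a limit law for $d\ge3$, at a fixed point for $d=2$, or for $\kappa<2$. We have no closed form for $\mathcal E_0$. Computation of $\hat\theta$ and data-based choice of $\lambda$ are not considered.

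## 2. Results for Generalized Smoothing in Sobolev Spaces

### 2.1. Assumptions

For $Y$ with law $P(\cdot\mid x)$ put
$$g(a)=\rho(Y\mid x,\theta_0(x)+a)-\rho(Y\mid x,\theta_0(x)),$$
and write $g_i$ for this function at the $i$th observation. Fix $M\ge1$ and $r_0\in(0,1]$, and let
$$\omega(a,r)=\sup\{|g(a')-g(a)|:|a'-a|\le r,\ |a'|\le r_0\},\qquad G=-\inf_ag(a),\qquad \pi(a)=\frac a{1+|a|}.$$
We take $\rho$ to be real valued, and we take estimators and suprema to be measurable. Weak convergence is understood as in [25].

**Assumption A.** *$\mathcal X$ is a bounded Lipschitz domain and $\theta_0$ is continuous on $\bar{\mathcal X}$. For some $r_n>0$,*
$$M^{-1}nr^d\le\#\{i:|x_i-x|\le r\}\le Mnr^d\qquad(x\in\mathcal X,\ r_n\le r\le1).$$

**Assumption B.** *$m$ is an integer, $d/m<\beta\le\kappa\le2$, and the following hold for every $x$.*

(i) *$M^{-1}|a|^\kappa\le \mathrm Eg(a)\le M|a|^\kappa$ for $|a|\le r_0$.*

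(ii) *$\mathrm E\,\omega(a,r)^k\le k!\,M^kr^\beta$ for $|a|\le r_0$, $r>0$ and $k=2,3,\dots$.*

(iii) *$\mathrm E\exp(G/M)\le M$.*

(iv) *$\mathrm E\min\big[M,\ \inf\{g(a'):|\pi(a')-\pi(a)|\le1/M\}\big]\ge1/M$ for $|a|\ge r_0/8$.*

The next assumption is used only for the limit theory. In it $\lambda$ depends on $n$.

**Assumption C.** *$q=1$, $\kappa=2$ and $\beta<2$. Put $h=\lambda^{1/2m}$ and $\delta=(nh^d)^{-1/(4-\beta)}$. There are positive continuous functions $V,\sigma,f$ on $\bar{\mathcal X}$ with the following properties.*

(i) *As $a,a'\to0$, uniformly in $x$,*
$$\mathrm Eg(a)=V(x)a^2+o(a^2),\qquad \mathrm E[g(a)-g(a')]^2=\sigma^2(x)|a-a'|^\beta+o(|a|^\beta+|a'|^\beta).$$

(ii) *$h\to0$, $r_n=o(h)$ and $nh^d/\log n\to\infty$. For each $x\in\mathcal X$ and each cube $C$,*
$$\#\{i:x_i\in x+hC\}/(nh^d)\to f(x)|C|.$$

(iii) *$\|\bar\theta_\lambda-\theta_0\|_\infty=O(\delta)$, where $\bar\theta_\lambda$ minimizes*
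$$\frac1n\sum_iV(x_i)[\theta(x_i)-\theta_0(x_i)]^2+\lambda\int|D^m\theta|^2.\tag{2.1}$$

Smoothness of $\theta_0$ is measured by
$$b(h)=\inf\{\|\theta^*-\theta_0\|_\infty+h^m\|D^m\theta^*\|_\infty:\theta^*\in C^m(\bar{\mathcal X})\}.$$
Always $b(h)\to0$ as $h\to0$. If $\theta_0$ is the restriction of a function of Hölder class $C^s$ with $s\le m$, then $b(h)=O(h^s)$.

**Remarks.** (a) A regular grid satisfies Assumption A with $r_n$ of order $n^{-1/d}$. Suppose instead that the $x_i$ are sampled from a positive continuous density $f$ on $\bar{\mathcal X}$. Then, almost surely, Assumption A holds for large $n$ with $r_n$ of order $(\log n/n)^{1/d}$, and the rest of C(ii) follows from $h\to0$ and $nh^d/\log n\to\infty$.

(b) Lemma 5.1 shows that $\|\bar\theta_\lambda-\theta_0\|_\infty=O(b(h))$. So $b(h)=O(\delta)$ is sufficient for C(iii).

(c) B(iv) is Wald's identifiability condition. In the examples $g$ is almost surely continuous at each given point of $[-\infty,\infty]$ and has positive mean away from $0$. Thus B(iv) follows from monotone convergence and compactness. The other conditions on the loss are direct calculations. In example (i), for instance, $V=-p'(w)$ and $\sigma^2=2p(w)$.

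### 2.2. The Limiting Functional

Let $\beta<2$, and let $\mathfrak H$ be the reproducing kernel Hilbert space of
$$\Gamma(a,a')=\tfrac12(|a|^\beta+|a'|^\beta-|a-a'|^\beta),\qquad a,a'\in\mathbb R.$$
Take an isonormal Gaussian process on $L_2(\mathbb R^d;\mathfrak H)$, and let $\mathbb B_\Lambda(v)$ be its value at the function $z\mapsto1_\Lambda(z)\Gamma(v(z),\cdot)$. Then $\mathbb B$ is additive and independent over disjoint sets $\Lambda$, and
$$\mathbb B_\Lambda(0)=0,\qquad \mathrm E[\mathbb B_\Lambda(v)-\mathbb B_\Lambda(v')]^2=\int_\Lambda|v-v'|^\beta .$$

A *cell* $Q$ is a half-open unit cube of the integer lattice. A *box* is a cube made of cells, and $\Lambda_L=[0,L)^d$. For a box $\Lambda$ put
$$\|v\|_\Lambda^2=\int_\Lambda(v^2+|D^mv|^2),\qquad H_\Lambda(v)=\|v\|_\Lambda^2+\mathbb B_\Lambda(v).$$
Lemma 4.2 shows that
$$\mathcal E_0=\lim_{L\to\infty}L^{-d}\,\mathrm E\min_vH_{\Lambda_L}(v)$$
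exists and is negative. This defines $c_*>0$ through (1.2).

A *ground state* is a function $v$ on $\mathbb R^d$ with two properties. First, $\|v\|_Q$ grows at most polynomially in the position of $Q$. Second, $H_\Lambda(v)\le H_\Lambda(v+w)$ for all boxes $\Lambda$ and all $w\in\mathring W_2^m(\Lambda)$, the closure of the test functions on the interior of $\Lambda$.

### 2.3. Summary of Asymptotic Results

The letters $K$ and $c$ denote large and small positive constants, which may change from line to line. They never depend on $n$, $h$ or $\delta$.

**Theorem 2.1.** *Under Assumptions A and B there are $K$ and $c$, depending only on $\mathcal X,q,m,\kappa,\beta,M,r_0$, with the following property. Suppose that*
$$0<\delta\le c,\qquad Kr_n\le h\le c,\qquad b(h)\le c\delta,\qquad\lambda=h^{2m}\delta^{\kappa-2},$$
*and let $\hat\theta$ be a $ch^d\delta^\kappa$-minimizer of $l_{n\lambda}$. If $O$ is the intersection of $\mathcal X$ with any ball of radius $h$, then*
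$$P\Big\{\sup_O|\hat\theta-\theta_0|+\Big(h^{2m-d}\int_O|D^m\hat\theta|^2\Big)^{1/2}>K\delta\Big\}\le K\exp(-c\,nh^d\delta^{2\kappa-\beta}).$$

The proof is in Section 3.

**Corollary 2.2.** *Assume A and B with $r_n=O((\log n/n)^{1/d})$. Let $\theta_0$ be of class $C^s$, $0<s\le m$, and put $\alpha=2\kappa-\beta$. Let $\hat\theta$ be an $o(1/n)$-minimizer. For a suitable $\lambda$,*
$$|\hat\theta(x)-\theta_0(x)|=O_p\big(n^{-s/(\alpha s+d)}\big)\quad\text{at each }x,$$
*and for another suitable $\lambda$,*
$$\|\hat\theta-\theta_0\|_\infty=O_p\big((\log n/n)^{s/(\alpha s+d)}\big).$$
*In both models of example (iv) these are the minimax rates over Hölder balls.*

**Proof.** For the first bound let $h_0=n^{-1/(\alpha s+d)}$ and $\lambda=h_0^{2m+s(\kappa-2)}$. Apply Theorem 2.1 with $\delta=th_0^s$ and $h=t^{(2-\kappa)/2m}h_0$. For large $t$ we have $b(h)\le c\delta$ and $nh^d\delta^\alpha\ge t^\alpha$.

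For the second take $h=(\log n/n)^{1/(\alpha s+d)}$ and $\delta=th^s$ with $t$ large. Define $\lambda$ as in the theorem, and sum over $O(h^{-d})$ balls.

In example (iv), a bump of width $h$ and height $\varepsilon h^s$ changes the law of the data by a Kullback–Leibler divergence of at most $Knh^d(\varepsilon h^s)^\kappa$, and $\alpha=\kappa$. The lower bounds follow from Theorems 2.2 and 2.5 of [23], using one bump and $ch^{-d}$ disjoint bumps respectively. *Q.E.D.*

Under Assumption C define the local bandwidth, sample size and error scale by
$$h_x=\Big(\frac{\lambda}{f(x)V(x)}\Big)^{1/2m},\qquad N_x=nf(x)h_x^d,\qquad\delta_x=\Big(\frac{\sigma^2(x)}{V(x)^2N_x}\Big)^{1/(4-\beta)}.$$
The standardized error is
$$U_n(x)=[\hat\theta(x)-\bar\theta_\lambda(x)]/\delta_x.$$

**Theorem 2.3.** *Assume A, B and C. Let $\hat\theta$ be an $o(h^d\delta^2)$-minimizer of $l_{n\lambda}$, and let $\chi$ be a bounded measurable function on $\mathcal X$.*

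(a) *In every dimension,*
$$\int\chi\,(\hat\theta-\theta_0)^2=\int\chi\,(\bar\theta_\lambda-\theta_0)^2+c_*\int\chi(x)\,\delta_x^2\,dx+o_p(\delta^2).$$

(b) *If $d\le2$, there is a probability law $\mathcal L$, depending only on $d,m,\beta$, such that for every bounded continuous $\phi$*
$$\int\chi(x)\,\phi(U_n(x))\,dx\ \to\ \int\chi\cdot\int\phi\,d\mathcal L\qquad\text{in probability}.$$
*The law $\mathcal L$ is symmetric, has variance $c_*$, and satisfies $\mathcal L\{|a|>t\}\le K\exp(-ct^{4-\beta})$. In particular it is not normal.*

(c) *If $d=1$, there is almost surely exactly one ground state $\mathbb V$. For each $x\in\mathcal X$ the process $z\mapsto U_n(x+h_xz)$ converges in law to $\mathbb V$, in the topology of uniform convergence on compact sets. Moreover $\mathbb V(0)$ has law $\mathcal L$.*

The limiting functional is analyzed in Section 4, and the theorem is deduced in Section 5.

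**Remarks.** (a) If $b(h)=o(\delta)$, then $\bar\theta_\lambda$ may be replaced by $\theta_0$ in $U_n$.

(b) A nondegenerate infinitely divisible law cannot have the tails in (b) [19, Theorem 26.1]. So for $d=1$ the variable $U_n(x)$ is not asymptotically equivalent to any sum of independent, uniformly negligible terms. In this sense the random error has no linearization.

## 3. Localization of Minimizers

### 3.1. Patches

Let $Kr_n\le h\le c$, put $N=nh^d$, and take a maximal $h$-separated set $\{y_j\}$ in $\mathcal X$. Choose open sets $O_j\subset\mathcal X$ of diameter at most $Kh$ such that $O_j$ contains all points of $\mathcal X$ within $h$ of $y_j$. Away from the boundary we use balls. Near it we use intersections of $\mathcal X$ with cylinders in a boundary chart.

The sets $h^{-1}O_j$ are then Lipschitz domains with uniform constants. The $O_j$ have bounded overlap, so the weights $w_j=1_{O_j}/\sum_k1_{O_k}$ satisfy $c\le w_j\le1$ on $O_j$. Put
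$$|u|_j^2=h^{2m-d}\int_{O_j}|D^mu|^2,\qquad\|u\|_j=\max\Big(\sup_{O_j}|u|,\ |u|_j\Big),$$
$$e_j(u)=\frac1N\sum_{x_i\in O_j}|u(x_i)|^\kappa+|u|_j^2.$$

Since $m-d/2\ge1/2$, the standard Sobolev inequalities [1] and the entropy bound of [3] give the following after rescaling.

- **(S1)** $\|\eta u\|_j\le K\|u\|_j$ if $|D^k\eta|\le Kh^{-k}$ for $0\le k\le m$.
- **(S2)** $|u(x)-u(x')|\le K\|u\|_j(|x-x'|/h)^{1/2}$ on $O_j$.
- **(S3)** $\sup_{O_j}|u-p|\le K|u|_j$ for some polynomial $p$ of degree less than $m$.
- **(S4)** For $t\le1$, the set $\{\|u\|_j\le1\}$ has a $t$-net in the supremum norm on $O_j$ with at most $\exp(Kt^{-d/m})$ members.

**Lemma 3.1.** *Either $\|u\|_j=|u|_j$, or $|u(x_i)|\ge\|u\|_j/2$ at $cN$ or more design points of $O_j$. Hence*
$$e_j(u)\ge c\min(\|u\|_j^2,\|u\|_j^\kappa),$$
*and $e_j(u)\le1$ implies $\|u\|_j^2\le Ke_j(u)$.*

**Proof.** If $\|u\|_j=\sup_{O_j}|u|$, then (S2) and the cone condition give a ball of radius $ch$ in $O_j$ on which $|u|\ge\|u\|_j/2$. Now use Assumption A. The remaining assertions follow because $\kappa\le2$. *Q.E.D.*

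Join $j$ and $k$ by an edge if $O_j$ and $O_k$ are within distance $h$. This gives a finite graph of bounded degree, in which a ball of radius $k$ has at most $K(k+1)^d$ vertices. For a set $A$ of vertices let $\partial A$ be the set of its neighbors outside $A$, and let $A^+=A\cup\partial A$.

### 3.2. A Comparison Principle

We shall compare a minimizer with the function obtained by cutting it down to zero on a set of patches. The loss is not controlled at large errors, so the cut must pass only through patches where the error is small. The next lemma shows that such cuts suffice.

**Lemma 3.2.** *Let $0\le a_j\le1$, write $a(A)=\sum_{j\in A}a_j$, and call $j$ bad if $a_j=1$. For each $K_0$ there is $\varepsilon_0>0$, independent of $h$, with the following property. If*
$$a(A)\le K_0\,a(\partial A)+\varepsilon_0|A^+|\tag{3.1}$$
*for every connected $A\ni j_0$ such that $\partial A$ has no bad vertex, then $j_0$ is not bad.*

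**Proof.** Suppose $j_0$ is bad. Let $A_0$ be its component in the set of bad vertices. Let $A_{k+1}$ be the union of $A_k^+$ with all bad components adjacent to it. Then (3.1) applies to every $A_k$. Put $S_k=a(A_k)$, so that $S_0\ge1$.

Each vertex of $A_k^+$ is, for some $i\le k$, within distance $k-i+1$ of a bad vertex of $A_i$. There are at most $S_i$ such bad vertices. Therefore
$$|A_k^+|\le K\sum_{i\le k}(k-i+2)^dS_i.$$

Let $\gamma=1+1/(2K_0)$, and define $\varepsilon_0$ by $2\varepsilon_0K\sum_{i\ge0}(i+2)^d\gamma^{-i}=1$. Suppose $S_{i+1}\ge\gamma S_i$ for all $i<k$. Then $\varepsilon_0|A_k^+|\le S_k/2$, and (3.1) gives $S_k/2\le K_0(S_{k+1}-S_k)$. That is, $S_{k+1}\ge\gamma S_k$. By induction $S_k\ge\gamma^k$ for all $k$, which is impossible in a finite graph. *Q.E.D.*

**Lemma 3.3.** *There is a constant $R_0$, and for given $c_1,K_1>0$ there is $\varepsilon\in(0,c_1]$, such that the following holds. Let $l_j(u)$ be real random functionals which depend on $u$ only through its restriction to $O_j$. Let $\zeta_j\ge0$ be functions of the responses in $O_j$, with*
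$$P(\zeta_j>t)\le K'e^{-c'Tt}\qquad(t>0).\tag{3.2}$$
*Suppose that on an event $\Omega$ the function $\hat u$ is an $\varepsilon$-minimizer of $\sum_jl_j$ and, for all $j$,*
$$l_j(\hat u)\ge c_1\min(e_j(\hat u),1)-\varepsilon-\zeta_j,\tag{3.3}$$
$$l_j(u)\le K_1e_j(u)+\varepsilon+\zeta_j\qquad\text{whenever }\|u\|_j\le R_0.\tag{3.4}$$
*Then $P(\Omega\cap\{\|\hat u\|_{j_0}>K\})\le Ke^{-cT}$ for every $j_0$. Here $K$ and $c$ may also depend on $c_1,K_1,c',K'$.*

**Proof.** Color the vertices with a bounded number of colors, so that patches of one color are disjoint. By independence within colors and Hölder's inequality across them,
$$\mathrm E\exp\Big(cT\sum_{j\in A}\zeta_j\Big)\le K^{|A|}$$
for every $A$. At most $K^k$ connected sets of size $k$ contain $j_0$. Summing Markov's inequality over them shows that, outside an event of probability $Ke^{-cT}$,
$$\sum_{j\in A}\zeta_j\le\varepsilon|A|\qquad\text{for all connected }A\ni j_0.\tag{3.5}$$
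(For bounded $T$ there is nothing to prove.)

Assume $\Omega$ and (3.5). Put $a_j=\min(e_j(\hat u),1)$, and take $A$ as in Lemma 3.2. By mollification choose $\eta$ as in (S1), with values in $[0,1]$, which is $0$ on $\bigcup_{j\in A}O_j$ and $1$ at distance $h$ or more from that set.

For $j\in\partial A$ we have $e_j(\hat u)<1$. So Lemma 3.1 and (S1) give $e_j(\eta\hat u)\le Ka_j$ and $\|\eta\hat u\|_j\le R_0$, for a suitable constant $R_0$. For $j\in A$ the function $\eta\hat u$ vanishes on $O_j$, and for $j\notin A^+$ it equals $\hat u$ there. Comparing $\hat u$ with $\eta\hat u$ and using (3.3)–(3.5), we get
$$c_1a(A)\le KK_1\,a(\partial A)+5\varepsilon|A^+|.$$
For small $\varepsilon$ this is (3.1). Hence $e_{j_0}(\hat u)<1$, and Lemma 3.1 bounds $\|\hat u\|_{j_0}$. *Q.E.D.*

### 3.3. Proof of Theorem 2.1

Put $T=N\delta^{2\kappa-\beta}$ and note that $T\le N\delta^\kappa$. Choose $\theta^*$ with $\|\theta^*-\theta_0\|_\infty+h^m\|D^m\theta^*\|_\infty\le2c\delta$. Let $\Delta_i=\theta^*(x_i)-\theta_0(x_i)$ and
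$$l_j(u)=\frac1{N\delta^\kappa}\sum_iw_j(x_i)\,g_i(\Delta_i+\delta u(x_i))+h^{2m-d}\int w_j\,|D^m(u+\theta^*/\delta)|^2.$$
Up to a term free of $u$, the sum $\sum_jl_j(u)$ equals $h^{-d}\delta^{-\kappa}l_{n\lambda}(\theta^*+\delta u)$.

First let $\|u\|_j\le r_0/2\delta$. We use B(i), and the inequality $|a+a'|^p\le2|a|^p+2|a'|^p$ for $p=\kappa$ and $p=2$. These give constants $c_1,K_1$ such that
$$2c_1e_j(u)-\varepsilon/2\le \mathrm El_j(u)\le(K_1-c_1)e_j(u)+\varepsilon/2.\tag{3.6}$$
Here $\varepsilon$ is the number that Lemma 3.3 attaches to $c_1,K_1$, and the constant $c$ of the theorem is then taken small enough. Lemma A1.1 of the Appendix gives
$$|l_j(u)-\mathrm El_j(u)|\le\tfrac\varepsilon2(e_j(u)+1)+\zeta_j',\tag{3.7}$$
with $\zeta_j'$ satisfying (3.2). So the bounds (3.3) and (3.4) hold for all such $u$. This range includes $\|u\|_j\le R_0$ when $\delta$ is small.

Next let $\|u\|_j>r_0/2\delta$. The penalty term of $l_j(u)$ is at least
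$$c_2|u|_j^2-\varepsilon\ \ge\ c_2\delta^{-\kappa}|\delta u|_j^2-\varepsilon$$
for a constant $c_2>0$. With $\Psi_j$ and $c_3$ as in Lemma A1.2, it follows for small $\delta$ that
$$l_j(u)\ge\delta^{-\kappa}\Psi_j-\varepsilon\ge c_1-\varepsilon-\zeta_j'',\qquad\zeta_j''=\delta^{-\kappa}(c_3-\Psi_j)_+.$$
By that lemma $\zeta_j''$ satisfies (3.2).

Now apply Lemma 3.3 with $\zeta_j=\zeta_j'+\zeta_j''$ and $\hat u=(\hat\theta-\theta^*)/\delta$. Since $O$ meets a bounded number of patches, the theorem follows. *Q.E.D.*

## 4. The Limiting Variational Problem

Throughout this section $q=1$ and $d/m<\beta<2$.

### 4.1. Bounds and the Energy Density

By (S4), the unit ball of $\|\cdot\|_Q$ has entropy at most $Kt^{-2d/(m\beta)}$ at radius $t$ in the canonical metric of $\mathbb B_Q$. Dudley's integral converges because $m\beta>d$. So $\mathbb B_Q$ has a version which is continuous in the supremum norm on each ball of $W_2^m(Q)$, and its supremum over the unit ball has Gaussian tails.

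The supremum over the ball of radius $R$ has the law of $R^{\beta/2}$ times the supremum over the unit ball. Summing over dyadic $R$, we find that $\mathbb B_Q(v)=o(\|v\|_Q^2)$ at infinity, and that
$$\xi_Q=\sup_v\big\{|\mathbb B_Q(v)|-\tfrac14\|v\|_Q^2\big\}\ge0$$
has all moments.

Functionals with this continuity and growth form a separable Banach space under the norm $\sup_v|\mathbb B_Q(v)|/(1+\|v\|_Q^2)$. A centered Gaussian law on such a space charges every ball about the origin. Therefore
$$P(\xi_Q<\varepsilon)>0\qquad\text{for every }\varepsilon>0.\tag{4.1}$$

Let $\phi$ be either $\phi(a)=a^2$, or a function with $|\phi|\le1$ of the form $\phi_0-\phi_0(0)$, where $\phi_0\in C_c^\infty(\mathbb R)$. Put
$$H_\Lambda^\tau(v)=H_\Lambda(v)+\tau\int_\Lambda\phi(v).$$
Let $F_\Lambda(\tau)$ and $D_\Lambda(\tau)$ be its minima over $W_2^m(\Lambda)$ and $\mathring W_2^m(\Lambda)$. For $|\tau|\le1/4$,
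$$\tfrac12\|v\|_Q^2-\xi_Q-1\le H_Q^\tau(v)\le\tfrac32\|v\|_Q^2+\xi_Q+1,\tag{4.2}$$
and the terms $1$ may be dropped when $\tau=0$. The minima are attained, by coercivity and weak lower semicontinuity.

The bounded functions $\phi$ belong to $\mathfrak H$. Indeed, the spectral representation of $\Gamma$ bounds $\|\phi\|_{\mathfrak H}^2$ by a multiple of $\int|\hat\phi_0(y)|^2|y|^{1+\beta}dy$. So adding $\tau\int_I\phi(v)$ to $\mathbb B(v)$ is a Cameron–Martin shift, of squared norm $\tau^2|I|\,\|\phi\|_{\mathfrak H}^2$.

**Lemma 4.1.** *There is $\vartheta\in(0,1)$ such that, with*
$$Z_Q=\sum_{Q'}\vartheta^{|Q-Q'|_\infty}\xi_{Q'},$$
*the following hold for every realization of $\mathbb B$. If $v$ minimizes $H^\tau_\Lambda$ over $W_2^m(\Lambda)$ and $|\tau|\le1/4$, then $\|v\|_Q^2\le K(1+Z_Q)$ for $Q\subset\Lambda$. If $v$ is a ground state, then $\|v\|_Q^2\le KZ_Q$ for all $Q$.*

**Proof.** Let $A_k$ consist of the cells of the domain of $v$ within distance $k$ of $Q$, and let $S_k=\sum_{Q'\in A_k}\|v\|_{Q'}^2$. Compare $v$ with $\eta v$, where $\eta$ is a smooth cutoff equal to $0$ on $A_k$ and to $1$ off $A_{k+1}$. By (4.2),
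$$S_k\le K(S_{k+1}-S_k)+4\sum_{Q'\in A_{k+1}}(\xi_{Q'}+1).$$
Hence $S_k\le\vartheta S_{k+1}+4\sum_{A_{k+1}}(\xi_{Q'}+1)$ with $\vartheta=K/(K+1)$. Iterate, using $\vartheta^kS_k\to0$. For a ground state the terms $1$ are absent. *Q.E.D.*

The $\xi_Q$ are independent and identically distributed. So $\sum_{Q\in A}Z_Q$ has mean and variance at most $K|A|$, for any set $A$ of cells. From now on $\partial\Lambda$ denotes the outermost layer of cells of a box $\Lambda$.

**Lemma 4.2.** *There is a concave function $\mathcal E(\tau)$, with $\mathcal E(0)=\mathcal E_0<0$, such that for $|\tau|\le1/4$*
$$\mathrm E|F_{\Lambda_L}(\tau)-L^d\mathcal E(\tau)|+\mathrm E|D_{\Lambda_L}(\tau)-L^d\mathcal E(\tau)|\le K(L^{d-1}+L^{d/2}).\tag{4.3}$$

**Proof.** Cutting off a free minimizer in $\partial\Lambda$ gives, by (4.2) and Lemma 4.1,
$$F_\Lambda\le D_\Lambda\le F_\Lambda+K\sum_{Q\in\partial\Lambda}(1+Z_Q).$$
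Under subdivision of a box, $F$ is superadditive and $D$ is subadditive. Subdividing $\Lambda_{kL}$ in two ways gives $L^{-d}\mathrm EF_{\Lambda_L}\le k^{-d}\mathrm ED_{\Lambda_k}$ for all $k$ and $L$. So $\mathcal E=\sup_LL^{-d}\mathrm EF_{\Lambda_L}$ satisfies
$$\mathrm EF_{\Lambda_L}\le L^d\mathcal E\le \mathrm ED_{\Lambda_L}\le \mathrm EF_{\Lambda_L}+KL^{d-1}.$$

Replacing $\mathbb B_Q$ by an independent copy raises $F_\Lambda$ by at most $K(1+Z_Q)+\xi_Q'$, where $\xi'_Q$ belongs to the copy. To see this, keep the old minimizer. The Efron–Stein inequality now gives $\operatorname{Var}F_{\Lambda_L}\le KL^d$, and (4.3) follows.

Concavity is inherited from $F_\Lambda$. Finally, $D_{\Lambda_1}(0)\le0$ always, and $D_{\Lambda_1}(0)<0$ with positive probability. So $\mathcal E_0\le \mathrm ED_{\Lambda_1}(0)<0$. *Q.E.D.*

### 4.2. Spatial Averages

Since $H$ is not convex, functions of nearly minimal energy need not be close to one another. The next theorem shows that they nevertheless share certain spatial averages.

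**Theorem 4.3.** *Let $\Phi_L(v)$ be one of the following functionals:*

(i) *$\int_{\Lambda_L}(v^2-c_*)$;*

(ii) *$\int_{\Lambda_L}\psi v$, where $\psi$ is nonrandom and $|\psi|\le1$;*

(iii) *for $d\le2$, $\int_{\Lambda_L}(\phi(v)-\bar\phi)$, where $\phi\in C_c^\infty(\mathbb R)$ and $\bar\phi$ is a suitable number depending only on $\phi,d,m,\beta$.*

*For each $\varepsilon>0$ there is $\tau>0$ such that, uniformly in $\psi$,*
$$P\Big\{\inf_v\big[H_{\Lambda_L}(v)-\tau|\Phi_L(v)|\big]\le(\mathcal E_0-\varepsilon\tau)L^d\Big\}\to0\qquad(L\to\infty).$$

**Proof.** By Lemma 4.2, in cases (i) and (iii) it suffices to show that $\mathcal E$ is differentiable at $0$. The centering constant is then $\mathcal E'(0)$.

*Case (i).* Let $\ell=(1+\tau)^{-1/2m}$, and define $\varrho>0$ by $\varrho^{4-\beta}=(1+\tau)^{-2}\ell^{-d}$. Substitute $v(z)=\varrho\,\tilde v(z/\ell)$.

The quadratic part of $H^\tau(v)$ becomes $(1+\tau)\varrho^2\ell^d\|\tilde v\|^2$. The random part has, as a process, the law of $\varrho^{\beta/2}\ell^{d/2}\mathbb B(\tilde v)$. The two coefficients are equal. For rational $\ell$ let $L\to\infty$ through integers for which $L/\ell$ is an integer. This gives
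$$\mathcal E(\tau)=(1+\tau)\varrho^2\mathcal E_0=(1+\tau)^{-(\beta-d/m)/(4-\beta)}\,\mathcal E_0.$$
By continuity the formula holds for all small $\tau$. Hence $\mathcal E'(0)=c_*$.

*Case (ii).* Let $p$ represent $v\mapsto\frac12\int\psi v$ in the inner product of $\|\cdot\|_{\Lambda_L}$. Then $\|p\|^2\le L^d/4$. With $u=v+\tau p$,
$$H(v)+\tau\int\psi v=\big\{\|u\|^2+\mathbb B(u-\tau p)-\mathbb B(-\tau p)\big\}-\tau^2\|p\|^2+\mathbb B(-\tau p).$$
The process in braces has the law of $H(u)$. For $|\tau|\le1$ the last term has variance $\int|\tau p|^\beta\le2L^d$. So for either sign of $\tau$ the minimum is at least $(\mathcal E_0-\tau^2/4)L^d-o_p(L^d)$, uniformly in $\psi$. Take $\tau=\min(\varepsilon,1)$.

*Case (iii).* Normalize so that $\phi(0)=0$ and $|\phi|\le1$. Let $a_+\ge a_-$ be the left and right derivatives of $\mathcal E$ at $0$, and suppose $a_+>a_-$. For a box $\Lambda$ of side $L$ put
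$$\mu_\Lambda(\tau)=\inf_{\tau'<\tau}\frac{F_\Lambda(\tau)-F_\Lambda(\tau')+K_2L^{d/2}}{(\tau-\tau')L^d},$$
with $K_2$ chosen below. Since $F_\Lambda$ is $L^d$-Lipschitz on $\mathbb R$, we have $|\mu_\Lambda|\le1$. From $F_\Lambda(\tau')\le H^{\tau'}_\Lambda(v)$ we get
$$H_\Lambda(v)\le F_\Lambda(0)+K_2L^{d/2}\quad\Longrightarrow\quad L^{-d}\int_\Lambda\phi(v)\le\mu_\Lambda(0).\tag{4.4}$$
We derive two incompatible bounds on $\mathrm E\mu_\Lambda(0)$. Both use $L^{d-1}\le L^{d/2}$, which is where $d\le2$ enters.

For the lower bound let $\tau=-1/L$, and let $v$ minimize $H^\tau$ on $\Lambda_{kL}$. Divide this box into $k^d$ boxes $\Lambda$ of side $L$. In one of them replace $v$ by a minimizer of $H_\Lambda^\tau$, interpolating between the two with a cutoff in $\partial\Lambda$. Minimality, (4.2) and Lemma 4.1 give
$$H_\Lambda^\tau(v)\le F_\Lambda(\tau)+K\sum_{Q\in\partial\Lambda}(1+Z_Q).$$
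Passing from $\tau$ to $0$ on both sides costs at most $2L^{d-1}$. For large $K_2$, Chebyshev's inequality shows that the hypothesis of (4.4) holds on $\Lambda$ with probability $1-O(1/L)$. On the other hand,
$$\int_{\Lambda_{kL}}\phi(v)\ge\frac{F_{\Lambda_{kL}}(0)-F_{\Lambda_{kL}}(\tau)}{|\tau|}.$$
Sum (4.4) over the boxes, take expectations, and let $k\to\infty$. By concavity,
$$\mathrm E\mu_\Lambda(0)+O(1/L)\ge\frac{\mathcal E(0)-\mathcal E(\tau)}{|\tau|}\ge a_+.\tag{4.5}$$

For the upper bound, first fix $\tau'<0$ in the definition of $\mu_\Lambda(0)$. Let $L\to\infty$, and then let $\tau'\uparrow0$. By (4.3),
$$\mathrm E(\mu_\Lambda(0)-a_+)_+\to0.\tag{4.6}$$
Next take $\tau=tL^{-d/2}$ and $\tau'=0$. By (4.3) and concavity, $\mathrm E(\mu_\Lambda(\tau)-a_-)_+\le K/t$ for large $L$. So we can fix $t$ such that $\mu_\Lambda(\tau)\le(a_++a_-)/2$ with probability at least $1/2$.

Now $\mu_\Lambda(\tau)$ is $\mu_\Lambda(0)$ evaluated after a Cameron–Martin shift of norm $t\|\phi\|_{\mathfrak H}$. This norm does not depend on $L$. The Cauchy–Schwarz inequality, applied to the density of the shifted law, gives
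$$P\{\mu_\Lambda(0)\le(a_++a_-)/2\}\ge\tfrac14\exp(-t^2\|\phi\|_{\mathfrak H}^2).$$
With (4.6) this yields $\limsup_L\mathrm E\mu_\Lambda(0)<a_+$, contradicting (4.5). *Q.E.D.*

### 4.3. Uniqueness on the Line

For a test function $w$ on $\Lambda$, integration by parts gives
$$H_\Lambda(v+w)-H_\Lambda(v)=\|w\|_\Lambda^2+2\int v\,\big(w+(-1)^mw^{(2m)}\big)+\mathbb B_\Lambda(v+w)-\mathbb B_\Lambda(v).\tag{4.7}$$
The right side is continuous in $v$ under uniform convergence within bounded subsets of $W_2^m(\Lambda)$.

**Theorem 4.4.** *If $d=1$, there is almost surely exactly one ground state.*

**Proof.** By Lemma 4.1, minimizers on $[-L,L)$ converge locally uniformly along a subsequence. By (4.7) the limit is a ground state.

By (4.1) and independence, $P(Z_Q<\varepsilon)>0$ for every $\varepsilon>0$. The ergodic theorem therefore shows that, almost surely,
$$\liminf_{Q\to+\infty}Z_Q=\liminf_{Q\to-\infty}Z_Q=0.\tag{4.8}$$

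Let $\Phi(v)=\int_I\phi(v)$, with $I$ a bounded interval and $\phi$ bounded as in Section 4.1. Adding $\tau\Phi$ to $\mathbb B$ changes finitely many $\xi_Q$. So it changes $Z_Q$ by an amount which tends to $0$ as $Q\to\pm\infty$.

Let $v$ and $v'$ be ground states for $\mathbb B+\tau\Phi$ and $\mathbb B+\tau'\Phi$. By (4.8) and Lemma 4.1 there are cells on either side of $I$ on which $\xi_Q$, $\|v\|_Q$ and $\|v'\|_Q$ are as small as we please. Let $\Lambda$ be the interval between two such cells. Exchange $v$ and $v'$ on $\Lambda$, interpolating in the two cells. By (4.2),
$$H_\Lambda(v)+\tau\Phi(v)\le H_\Lambda(v')+\tau\Phi(v')+o(1),$$
$$H_\Lambda(v')+\tau'\Phi(v')\le H_\Lambda(v)+\tau'\Phi(v)+o(1).$$
Adding these gives $(\tau-\tau')(\Phi(v)-\Phi(v'))\le0$.

Let $S(\tau)$ be the set of values of $\Phi$ at ground states for $\mathbb B+\tau\Phi$. We have shown that these sets are ordered monotonically in $\tau$. So only countably many of them contain two points.

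The set of pairs $(\mathbb B,\tau)$ for which $S(\tau)$ contains two points is analytic, so Fubini's theorem applies. It gives a fixed $\tau$ for which $S(\tau)$ almost surely has at most one point. The laws of $\mathbb B$ and $\mathbb B+\tau\Phi$ are equivalent, so the same is true of $S(0)$. Countably many functionals $\Phi$ separate continuous functions, and uniqueness follows. *Q.E.D.*

## 5. Application to Generalized Smoothing

The hypotheses of Theorem 2.3 are now in force. Put $N=nh^d$, so that $N\delta^{4-\beta}=1$. By Lemma 3.1 the quadratic functional (2.1) is coercive for large $n$, so $\bar\theta_\lambda$ exists and is unique.

Let $\Delta_i=\bar\theta_\lambda(x_i)-\theta_0(x_i)$ and
$$\tilde g_i(a)=g_i(\Delta_i+a)-2V(x_i)\Delta_ia.$$
The normal equations for (2.1) remove the cross term in the penalty. Up to a term free of $w$, they give
$$l_{n\lambda}(\bar\theta_\lambda+w)=\frac1n\sum_i\tilde g_i(w(x_i))+\lambda\int|D^mw|^2.\tag{5.1}$$

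**Lemma 5.1.** *Even without C(iii), we have $\|\bar\theta_\lambda-\theta_0\|_\infty+\max_j|\bar\theta_\lambda|_j\le Kb(h)$ for large $n$. With C(iii), the events*
$$\Omega_n=\{\max_j\|\hat\theta-\bar\theta_\lambda\|_j\le r_0/2\}$$
*have probability tending to one, and for large $n$, all $j$ and all $t>0$,*
$$P(\Omega_n\cap\{\|\hat\theta-\bar\theta_\lambda\|_j>t\delta\})\le K\exp(-ct^{4-\beta}).\tag{5.2}$$

**Proof.** Theorem 2.1 applies to the nonrandom criterion (2.1). Repeating each design point $k$ times changes neither (2.1) nor Assumption A. For large $k$ it makes the probability bound less than one. This proves the first assertion.

Next apply Theorem 2.1 to $\hat\theta$ with a small constant in place of $\delta$, and sum over the patches. Since $b(h)\to0$ and $N/\log n\to\infty$, we get $P(\Omega_n)\to1$.

For (5.2) let $\delta'=t\delta$, where $t$ is large and $\delta'\le c$. By (5.1), the function $\hat u=(\hat\theta-\bar\theta_\lambda)/\delta'$ is an $o(1)$-minimizer of the sum of
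$$l_j(u)=\frac1{N\delta'^2}\sum_iw_j(x_i)\,\tilde g_i(\delta'u(x_i))+h^{2m-d}\int w_j|D^mu|^2.$$
By C(iii), $|\Delta_i|\le K\delta'/t$. So the linear term of $\tilde g_i$ contributes at most $K(1+e_j(u))/t$ in absolute value. Thus (3.6) and (3.7) hold, with $\delta'$ for $\delta$, whenever $\|u\|_j\le r_0/2\delta'$. On $\Omega_n$ this range contains $\hat u$.

Lemma 3.3 with $T=t^{4-\beta}$ now gives (5.2) with $Kt$ in place of $t$ on the left. The remaining values of $t$ are covered by adjusting the constants, because the event in (5.2) is empty when $t\delta\ge r_0/2$. *Q.E.D.*

Fix $x\in\mathcal X$. Put $z_i=(x_i-x)/h_x$ and
$$\hat v(z)=\frac{(\hat\theta-\bar\theta_\lambda)(x+h_xz)}{\delta_x},$$
$$H_{n,\Lambda}(v)=\int_\Lambda|D^mv|^2+\sum_{z_i\in\Lambda}\frac{\tilde g_i(\delta_xv(z_i))-\tilde g_i(0)}{N_xV(x)\delta_x^2}.$$
We have $n\lambda h_x^{d-2m}=N_xV(x)$. So (5.1) shows that $\hat v$ is an $o(1)$-minimizer of $H_n$ on the rescaled domain, which eventually contains any given box. By (5.2), for every cell in this domain,
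$$\mathrm E\,1_{\Omega_n}\|\hat v\|_Q^4\le K.\tag{5.3}$$

**Lemma 5.2.** *For each $R$, the processes $H_{n,Q}$ converge weakly to $H_Q$ in $\ell^\infty\{v:\|v\|_Q\le R\}$, jointly over cells.*

**Proof.** Different cells are independent, so consider one. The index set is bounded and equicontinuous, and all arguments of $g_i$ are $O(\delta)$. By C(i),
$$\mathrm E[\tilde g_i(a)-\tilde g_i(0)]=V(x_i)a^2+o(\delta^2).$$
By C(ii), the mean of $H_{n,Q}(v)$ therefore tends to $\|v\|_Q^2$ uniformly. Likewise
$$\operatorname{Var}[H_{n,Q}(v)-H_{n,Q}(v')]\to\int_Q|v-v'|^\beta,$$
because $N_x\sigma^2(x)\delta_x^\beta=(N_xV(x)\delta_x^2)^2$. Note that the $\Delta_i$ have dropped out.

By B(ii), the third absolute moments of the centered summands add up to $O(N\delta^\beta/(N\delta^2)^3)=O(\delta^{2-\beta})$. Lyapunov's theorem gives convergence of the finite dimensional laws.

For equicontinuity, apply (A1.1) to the differences indexed by pairs with $\sup_Q|v-v'|\le r$. By B(ii) and (S4) we may take $s^2=KN(\delta r)^\beta$ and $I^2\le Kr^{-d/m}$. So the probability that some centered difference exceeds $y$ is at most
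$$4\exp\Big(Kr^{-d/m}-\frac{cy^2}{r^\beta+y\delta^{2-\beta}}\Big).$$
This tends to $0$ as $n\to\infty$ and then $r\to0$, since $\beta>d/m$. *Q.E.D.*

**Lemma 5.3.** *For each $\Phi_L$ in Theorem 4.3, with $\psi$ allowed to depend on $n$,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathrm E\,1_{\Omega_n}\,L^{-d}|\Phi_L(\hat v)|=0.$$

**Proof.** Fix $\varepsilon$, take $\tau$ from Theorem 4.3, and write $\Lambda=\Lambda_L$. Limits are taken in the order $n\to\infty$, $R\to\infty$, $L\to\infty$.

Let $\Lambda'=\Lambda\setminus\partial\Lambda$, and let $\eta$ be a cutoff equal to $0$ on $\Lambda'$ and to $1$ off $\Lambda$. By (5.3) we may assume that $\|\hat v\|_\Lambda\le R$ and $\|\eta\hat v\|_\Lambda\le R$. Compare $\hat v$ with $\eta\hat v+w$, where $w\in\mathring W_2^m(\Lambda')$. This gives
$$\begin{aligned}H_{n,\Lambda}(\hat v)\le{}&\inf_{\|w\|_{\Lambda'}\le R}H_{n,\Lambda'}(w)+\sum_{Q\in\partial\Lambda}\ \sup_{\|v\|_Q\le R}\big[H_{n,Q}(v)-2\|v\|_Q^2\big]\\&+2\sum_{Q\in\partial\Lambda}\|\eta\hat v\|_Q^2+o(1).\end{aligned}$$

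By Lemma 5.2 the first term converges in law to a variable which decreases to $D_{\Lambda'}(0)$ as $R\to\infty$. The second converges in law to a variable bounded by $\sum_{\partial\Lambda}\xi_Q$. The third has mean $O(L^{d-1})$ on $\Omega_n$. So by (4.3), with probability tending to one,
$$H_{n,\Lambda}(\hat v)\le(\mathcal E_0+\varepsilon\tau)L^d.$$

Next, $\inf_{\|v\|_\Lambda\le R}[H_{n,\Lambda}(v)-\tau|\Phi_L(v)|]$ is a $1$-Lipschitz function of the process $H_{n,\Lambda}$, whatever $\psi$ may be. Weak convergence to a tight limit is uniform over bounded Lipschitz functions. So Lemma 5.2 and Theorem 4.3 give, with probability tending to one,
$$H_{n,\Lambda}(\hat v)-\tau|\Phi_L(\hat v)|\ge(\mathcal E_0-\varepsilon\tau)L^d-1.$$

Subtracting, we get $L^{-d}|\Phi_L(\hat v)|\le2\varepsilon+1/(\tau L^d)$. By (5.3) these variables have bounded second moments on $\Omega_n$, which completes the proof. *Q.E.D.*

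**Proof of Theorem 2.3.** Let $G_n(y)$ be one of
$$U_n(y)^2-c_*,\qquad\psi_n(y)U_n(y),\qquad\phi(U_n(y))-\bar\phi.$$
Here the $\psi_n$ are nonrandom and uniformly bounded. In the last case $d\le2$ and $\phi\in C_c^\infty$. By (5.2), $\mathrm E1_{\Omega_n}|G_n(y)|\le K$ for all $y$. We claim that
$$\mathrm E\,1_{\Omega_n}\Big|\int\chi G_n\Big|\to0.\tag{5.4}$$

By approximation in $L_1$ we may take $\chi$ continuous with compact support in $\mathcal X$. Let $\bar G_n(x)$ be the average of $G_n$ over $x+h_x\Lambda_L$. The ratios $\delta_y/\delta_x$ and $h_y/h_x$ tend to one uniformly for $|y-x|=O(h)$. So Lemma 5.3 and dominated convergence give
$$\lim_{L\to\infty}\limsup_{n\to\infty}\int|\chi(x)|\,\mathrm E1_{\Omega_n}|\bar G_n(x)|\,dx=0.$$
By Fubini's theorem $\int\chi\bar G_n=\int\chi_nG_n$, where
$$\chi_n(y)=\int\chi(x)\,(Lh_x)^{-d}\,1\{y\in x+h_x\Lambda_L\}\,dx.$$
For fixed $L$, $\chi_n\to\chi$ uniformly. This proves (5.4).

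*Part (a).* Expand the square of $\hat\theta-\theta_0=(\bar\theta_\lambda-\theta_0)+\delta_xU_n$. The ratio $\delta_x/\delta$ is a fixed continuous function of $x$. The first choice of $G_n$ handles the term in $U_n^2$. The second, with $\psi_n=(\bar\theta_\lambda-\theta_0)/\delta$, shows that the cross term is $o_p(\delta^2)$.

*Part (b).* Let $\mathcal L_n$ be the law, given $\Omega_n$, of $U_n$ at an independent uniform point of $\mathcal X$. By (5.2) these laws obey the stated tail bound uniformly. By (5.4), $\int\phi\,d\mathcal L_n\to\bar\phi$ for $\phi\in C_c^\infty$. So $\mathcal L_n$ converges weakly to a law $\mathcal L$ determined by the numbers $\bar\phi$.

This law has the same tail bound, and its second moment is $c_*$. It is symmetric because $H(-v)$ and $H(v)$ have the same law as processes. The asserted convergence is (5.4) when $\phi\in C_c^\infty$, and it extends to bounded continuous $\phi$ by tightness. Since $c_*>0$ and $4-\beta>2$, the law is not normal.

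*Part (c).* By (5.3) and (S2), the functions $\hat v$ are tight for locally uniform convergence. Take a subsequence along which $\hat v$, the norms $\|\hat v\|_Q$ and the processes of Lemma 5.2 converge jointly, for all cells and all integers $R$. Pass to an almost sure representation [25, Section 1.10], and call the limits of $\hat v$ and of the processes $v$ and $H$.

For each test function $w$ on a box $\Lambda$ we have $H_{n,\Lambda}(\hat v+w)-H_{n,\Lambda}(\hat v)\ge-o(1)$. By (4.7) this passes to the limit. By (5.3) and Fatou's lemma, $\mathrm E\|v\|_Q^4\le K$, so $\|v\|_Q$ grows at most polynomially.

Thus $v$ is a ground state for $H$, and $v=\mathbb V$ by Theorem 4.4. The limit law is the same for every subsequence, so $\hat v$ converges in law to $\mathbb V$. Since $\delta_{x+h_xz}/\delta_x\to1$ locally uniformly, so does $U_n(x+h_x\,\cdot)$. Finally, averaging the law of $U_n(x)$ over $x$ and using (b) identifies the law of $\mathbb V(0)$ as $\mathcal L$. *Q.E.D.*

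## A1. Estimates on a Single Patch

We use the following bracketing inequality. For a vector $F=(F_i(Y_i))_{i\le n}$ and $B>0$ put
$$\|F\|_B^2=2B^2\sum_i\mathrm E\big(e^{|F_i|/B}-1-|F_i|/B\big).$$
Suppose that $\|F\|_B\le s$ throughout a class $\mathcal F$. Let $\mathcal N(t)$ be the number of brackets of $\|\cdot\|_B$-width at most $ts$ needed to cover $\mathcal F$, and let $I=\int_0^1\sqrt{\log\mathcal N(t)}\,dt$. Then, for a universal constant $C_0$ and all $y>0$,
$$P\Big\{\sup_{\mathcal F}\Big|\sum_i(F_i-\mathrm EF_i)\Big|>y\Big\}\le4\exp\Big(I^2-\frac{y^2}{C_0(s^2+By)}\Big).\tag{A1.1}$$

This is Proposition A.2 of [26], a form of Theorem 8.13 of [24], with the free constant $c_1$ there set equal to $By/s^2$. When the entropy condition of that proposition fails, the right side exceeds one.

We take $B=4M$. By B(ii), a vector with at most $KN$ nonzero entries, each bounded by some $2\omega_i(a_i,r)$, has $\|F\|_B^2\le KNr^\beta$.

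Assumptions A and B and the notation of Section 3.1 apply below.

**Lemma A1.1.** *Let $\delta\le r_0/2$, let $\Delta_i$ be nonrandom with $|\Delta_i|\le\delta$, and let $T=N\delta^{2\kappa-\beta}\ge1$. Put*
$$\nu_j(u)=\frac1{N\delta^\kappa}\sum_iw_j(x_i)\,(g_i-\mathrm Eg_i)(\Delta_i+\delta u(x_i)).$$
*For each $\varepsilon>0$ the variable*
$$\zeta_j'=\sup_{\|u\|_j\le r_0/2\delta}\big[\,|\nu_j(u)|-\tfrac\varepsilon2(e_j(u)+1)\big]_+$$
*satisfies (3.2), with constants depending on $\varepsilon$.*

The restriction $T\ge1$ is harmless, since Theorem 2.1 is trivial otherwise.

**Proof.** Let $R\ge1$, and restrict further to $\|u\|_j\le R$. We may then take $s^2=KN(\delta R)^\beta$. By B(ii), a net of radius $cRt^{2/\beta}$ in the supremum norm gives brackets of width $ts$. So (S4) gives $\log\mathcal N(t)\le Kt^{-2d/(m\beta)}$, and $I\le K$. Since $N\delta^\kappa\ge T$, inequality (A1.1) yields
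$$P\{\sup|\nu_j(u)|>y\}\le K\exp\big(-cT\min(y^2R^{-\beta},y)\big).$$

Take $R=2^k$. Consider the set $\|u\|_j\le1$ for $k=0$, and the shell $R/2<\|u\|_j\le R$ for $k\ge1$. On it $\frac\varepsilon2(e_j(u)+1)\ge c_\varepsilon R^\kappa$, by Lemma 3.1. Put $y=c_\varepsilon R^\kappa+t$ and use $\beta\le\kappa$. Then
$$P(\zeta_j'>t)\le K\sum_{k\ge0}\exp\big(-c'T(2^{k\kappa}+t)\big)\le K'e^{-c'Tt}.$$
*Q.E.D.*

**Lemma A1.2.** *Given $c_2>0$, there are positive constants $c_3,\varepsilon_1,K,c$ with the following property. If $h\ge Kr_n$ and the nonrandom vectors $\Delta_i$ satisfy $|\Delta_i|\le\varepsilon_1$, then*
$$\Psi_j=\inf_{\|v\|_j>r_0/2}\Big\{\frac1N\sum_iw_j(x_i)\,g_i(\Delta_i+v(x_i))+c_2|v|_j^2\Big\}$$
*satisfies $P(\Psi_j<c_3-t)\le Ke^{-cNt}$ for $t>0$.*

**Proof.** We construct a bounded number of variables of the form
$$\text{constant}+\frac1N\sum_iw_j(x_i)\gamma_i,\tag{A1.2}$$
where $\gamma_i$ is a function of $Y_i$ with $\mathrm Ee^{c|\gamma_i|}\le K$. Each will have mean at least $2c_3$, and for every $v$ the expression in braces will dominate one of them. Bernstein's inequality then proves the lemma.

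By B(iii), $N^{-1}\sum_iw_j(x_i)\mathrm EG_i\le K_3$. If $c_2|v|_j^2\ge K_3+1$, use the constant $K_3+1$ and $\gamma_i=-G_i$. From now on we may suppose that $|v|_j\le K$.

Divide $\mathbb R^d$ into cubes of side $\varepsilon_2h$. Call a cube *regular* if $\pi\circ v$ oscillates by at most $\varepsilon_1$ on its intersection with $O_j$. We claim that for fixed $\varepsilon_1$ the irregular cubes contain at most $\iota N$ design points, where $\iota\to0$ as $\varepsilon_2\to0$, uniformly in $v$. Here we require $\varepsilon_2h\ge r_n$.

To see this, note that $|\pi(a)-\pi(a')|\le2|a-a'|/(1+|a|)$. So by (S2), at every point $x\in O_j$ of an irregular cube,
$$1+|v(x)|\le K\varepsilon_1^{-1}\varepsilon_2^{1/2}\|v\|_j.$$
If such a cube exists and $\varepsilon_2$ is small, then $\|v\|_j$ is large. The polynomial $p$ of (S3), which is within $K$ of $v$, then satisfies $\sup_{O_j}|p|\ge\|v\|_j/2$. Its gradient near $O_j$ is at most $K\sup_{O_j}|p|/h$. Hence, throughout every irregular cube,
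$$|p|\le K\varepsilon_1^{-1}\varepsilon_2^{1/2}\sup_{O_j}|p|.$$
The unit sphere in the space of polynomials of degree less than $m$ is compact. So the part of this sublevel set within $Kh$ of $y_j$ has volume $o(h^d)$ as $\varepsilon_2\to0$, uniformly in $p$. There are therefore $o(\varepsilon_2^{-d})$ irregular cubes. Each holds at most $KN\varepsilon_2^d$ design points, and the claim follows.

Let $3\varepsilon_1\le1/M$. Fix a finite subset of $\mathbb R^q$ whose image under $\pi$ is $\varepsilon_1$-dense in the unit ball. Since $\pi$ is $1$-Lipschitz, each regular cube can be labeled with a member $a$ of this set such that
$$|\pi(\Delta_i+v(x_i))-\pi(a)|\le3\varepsilon_1$$
at all of its design points in $O_j$. We choose $\gamma_i\le g_i(\Delta_i+v(x_i))$ as follows.

- In an irregular cube take $\gamma_i=-G_i$. Its mean is at least $-K$.
- If the label has $|a|\ge r_0/8$, take the variable in B(iv). Its mean is at least $1/M$.
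- If $|a|<r_0/8$, then $|\Delta_i+v(x_i)-a|\le K\varepsilon_1$. Take $\gamma_i=g_i(a)-\omega_i(a,K\varepsilon_1)$, whose mean is at least $-K\varepsilon_1^{\beta/2}$. For small $\varepsilon_1$ we have $|v(x_i)|<r_0/4$ in this case.

If $|v|_j>r_0/2$, take the constant in (A1.2) to be $c_2r_0^2/4$. Otherwise take it to be $0$. In that event Lemma 3.1 gives $cN$ design points with $|v(x_i)|>r_0/4$, and all but $\iota N$ of them fall under the second case.

Either way, the mean of (A1.2) is at least $c-K\varepsilon_1^{\beta/2}-K\iota$, where $c$ and $K$ do not depend on $\varepsilon_1$ or $\varepsilon_2$. Choose first $\varepsilon_1$ and then $\varepsilon_2$ to make this positive, and choose $c_3\le1/2$ so that it is at least $2c_3$. The number of possible labelings is then bounded. *Q.E.D.*
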